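# A Sharp Threshold for Global Neural Control of Evolution PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural control approximates the solution operator of an evolution PDE by a single vector field on the parameter space of a network, integrated from whichever parameter fits the initial value. We determine when such a field exists. Consider a semilinear parabolic equation and shallow tanh networks with parameters in $[-1,1]^m$, width $n$ and output scale $\kappa_n$, where $n\kappa_n\to\infty$. Fields that become accurate from every initial parameter exist if and only if $\kappa_n\to0$. The obstruction is topological. At a fixed scale and any fixed depth, every continuous scheme has an error floor that is independent of the width. The matching construction needs no assumption on tangent spaces and keeps the parameters in the box. For the periodic heat equation, the best possible error is $\kappa$ up to logarithmic factors, however wide the network is. For regular solutions in a Barron ball, a width nearly linear in the dimension suffices.

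## 1 Introduction

Neural networks can represent solutions of evolution PDEs in dimensions where grids are unaffordable. One way to use them is to let the parameters $\theta$ of a network $u_\theta$ depend on time. Gaby, Ye and Zhou [1] turned this idea into a method for solution operators. They learn one vector field $V_\xi$ on a parameter set $\Theta$. Given an initial value $g$, they fit $u_{\theta_0}\approx g$ and integrate $\dot\theta=V_\xi(\theta)$. The fit may return any of the many parameters that represent $g$, so the field should work from all of them.

The analysis in [1] is conditional in two ways. It assumes that the right-hand side of the PDE is uniformly close to the tangent spaces of the model. Its error estimate also holds only until the trajectory leaves $\Theta$. This leaves a basic question open: *does a large standard network admit one control field that is accurate on its whole parameter box?*

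In this paper, we show that the answer depends on the size of a single neuron, and that adding neurons cannot make up for it. The main results are as follows.

1. We prove that a global control field exists as soon as the network can represent the solutions and each neuron is small (Theorem 3.5). The box is invariant, and no tangent-space hypothesis is needed.
2. We prove that, at a fixed output scale, no continuous scheme converges as the widths grow, for any semilinear uniformly parabolic equation and any fixed depth (Theorem 3.7). For the residual architecture of [1] and reaction–diffusion equations in dimension at least three, the floor is also independent of the depth (Theorem 5.1).
3. We deduce an exact threshold for shallow networks (Theorem 3.1), the optimal rate for the heat equation up to logarithms (Corollary 4.1), and a width bound free of the curse of dimensionality (Corollary 4.2).

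These results concern existence and worst-case error. We do not bound the size or training cost of $V_\xi$, and we do not claim that typical initial parameters fail.

Section 2 reviews related work. Section 3 constructs the field and proves both error bounds. Section 4 treats model equations, Section 5 treats other architectures, and Section 6 concludes. Three lemmas are proved in Appendix A.

## 2 Related Work

### 2.1 Evolving network parameters

The methods of [3, 4, 5] choose $\dot\theta$ by least squares along one trajectory. Their loss of accuracy at degenerate parameters is called tangent space collapse in [6]. Remedies include regularization [7] and inertia [8]. The error bounds in [6, 7, 8] are a posteriori, since they involve the residual along the computed path.

The closest existence result is due to Gaby and Ye [2]. They construct a network and a special open parameter set on which the residual is small. Their estimate again stops when the trajectory leaves that set.

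### 2.2 Geometry and topology of parameter spaces

Splitting a neuron into copies gives connected families of equivalent parameters [9, 10]. Complex singularities have been used to study tanh networks since [11], and the rank of their parameter derivatives is characterized in [12]. We use both ideas.

Topological lower bounds for continuous approximation go back to [13], and they decay as parameters are added. An obstruction independent of model capacity appears in [14] for families of quantum states with a nontrivial bundle. Approximation of function-space operators by equivariant maps of the weights is studied in [15], where universality requires a sufficiently large architecture.

### 2.3 Differences between the present results and existing ones

Our obstruction already occurs for one smooth initial value. Its topology comes from the redundancy of the network. It applies to every loss, regularizer or momentum rule that yields continuous dynamics.

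Our construction covers every point of a standard parameter box, including those with collapsed tangent spaces. It borrows Maurey's sampling argument [16], the van der Corput sequence, and the approximate generator $(S_h-I)/h$ of nonlinear semigroup theory [17]. Recovery from an arbitrary initial state is a continuous version of Dijkstra's self-stabilization [18].

## 3 Proposed Method

### 3.1 Reduced-order models and global control fields

Let $\Omega=(0,1)^d$ and $T>0$. We write $\|\cdot\|$ for the $L^2(\Omega)$ norm and $|\cdot|$ for the Euclidean norm. Consider
$$\partial_tu=F[u]:=\nabla\cdot(A\nabla u)+b\cdot\nabla u+f(u),\qquad u(\cdot,0)=g,\tag{3.1}$$
with zero Dirichlet or periodic boundary conditions. The coefficients $A,b$ are $C^1$ on $\bar\Omega$, or on the torus. The matrix $A$ is symmetric and uniformly positive definite, and $f\in C^1(\mathbb R)$ has bounded derivative.

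Weak solutions form a continuous semigroup $S_t$ on $L^2(\Omega)$. The energy estimate gives $\lambda\ge0$ with
$$\|S_tg-S_t\tilde g\|\le e^{\lambda t}\|g-\tilde g\|.\tag{3.2}$$
Suppose $g$ is smooth and satisfies the boundary condition. Then $(S_tg-g)/t\to F[g]$ in distributions as $t\downarrow0$. The energy estimate also gives $\|S_tg-g\|\le te^{\lambda t}\|F[g]\|$. Hence the orbit of $g$ is Lipschitz on $[0,2T]$ with constant $e^{2\lambda T}\|F[g]\|$.

Following [1], we build the boundary condition into the model:

- In the Dirichlet case, $\alpha(x)=\prod_i4x_i(1-x_i)$ and $\beta(x)=x$.
- In the periodic case, $\alpha=1$ and $\beta(x)=(\cos2\pi x_1,\sin2\pi x_1,\dots,\cos2\pi x_d,\sin2\pi x_d)$.

The network of depth $L$, widths $n_1,\dots,n_L$ and *output scale* $\kappa>0$ is
$$u_\theta=\kappa\,\alpha\,W_{L+1}z_L,\qquad z_l=\tanh(W_lz_{l-1}+b_l),\qquad z_0=\beta(x).\tag{3.3}$$
Its weights and biases form $\theta\in\mathbb R^m$, and $\Theta=[-1,1]^m$.

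A *scheme* is any continuous map $\Theta\times[0,T]\to\mathbb R^m$, $(\theta_0,t)\mapsto\theta_t$, that is the identity at $t=0$. It may leave $\Theta$ and need not solve an ODE. It is *$\varepsilon$-accurate on* a set $\mathcal G$ of initial values if
$$\|u_{\theta_t}-S_tg\|\le C_0\|u_{\theta_0}-g\|+\varepsilon\qquad\text{for all }g\in\mathcal G,\ \theta_0\in\Theta,\ t\le T,$$
where $C_0=e^{(4\lambda+1)T}$. A *global control field* is a smooth neural network $V_\xi:\mathbb R^m\to\mathbb R^m$ whose forward flow leaves $\Theta$ invariant. Its flow is a scheme.

**Theorem 3.1.** *Consider (3.3) with $L=1$, width $n$ and scale $\kappa_n$, where $n\kappa_n\to\infty$.*

*(i) If $\kappa_n\to0$, then for every compact $\mathcal G\subset L^2(\Omega)$ there are global control fields that are $\varepsilon_n$-accurate on $\mathcal G$, with $\varepsilon_n\to0$.*

*(ii) If $\kappa_n\not\to0$, there is a smooth $g$ such that no sequence of schemes is $\varepsilon_n$-accurate on $\{g\}$ with $\varepsilon_n\to0$.*

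The condition $n\kappa_n\to\infty$ ensures that the networks can approximate every function. Thus $\kappa_n=n^{-1/2}$ works, while $\kappa_n=1$ fails even though it represents more functions.

### 3.2 Proposed methodology

The construction works in a more general setting.

**Assumption 1.** $S_t$ is a semigroup on a real Hilbert space $H$ that satisfies (3.2). The model is
$$u_\theta=\kappa\sum_{j=1}^n\phi(\vartheta_j),\qquad\vartheta_j=(a_j,w_j)\in Q:=[-1,1]^p,\qquad\Theta=Q^n.$$
The unit $\phi(a,w)=a\psi(w)\in H$ is linear in the scalar $a$. It satisfies $\|\phi\|\le1$ and is $\ell$-Lipschitz on $Q$ in the maximum norm.

This covers (3.3) with $L=1$, and $\psi$ may also be a deep network. Let $\mathcal K$ be the closed convex hull of $\phi(Q)$, a compact symmetric set. We call its multiples $R\mathcal K$ Barron balls. For $0<\delta\le1$, a *$\delta$-sketch* is a bounded linear map $E:H\to\mathbb R^N$, $N\ge1$, such that
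$$\big||Ev|-\|v\|\big|\le\delta\qquad\text{for }v\in\mathcal K-\mathcal K.\tag{3.4}$$

**Lemma 3.2.** *There is a $\delta$-sketch with $N\le Cp\log(2+\ell)\,\delta^{-2}$, where $C$ is absolute. For (3.3) with $L=1$, there is one with $N\le C_d\log^d(2/\delta)$.*

Fix a sketch and an integer $k\ge2$. The set $Z=E\mathcal K$ is compact, convex and contained in the ball of radius 2. Let $P$ be the nearest-point projection onto $Z$, and put
$$D=\min\{N^2\log k,\ k^{2/3}(N\log k)^{1/3}\}.$$
The next lemma assigns to each code $\zeta\in Z$ a canonical list of units. Every initial segment of this list represents $\zeta$.

**Lemma 3.3.** *There are Lipschitz maps $\mathcal D:Z\to\mathcal K$ and $s_1,\dots,s_k:Z\to Q$ such that, with an absolute constant $C$,*
$$|E\mathcal D(\zeta)-\zeta|\le\delta,\qquad\Big|\sum_{j\le i}E\phi(s_j(\zeta))-i\zeta\Big|\le CD\qquad(\zeta\in Z,\ i\le k).$$

Suppose $n\ge k+N+1$. Put $R=\kappa k$, and fix $0<h\le\min\{1,T\}$ with $\lambda h\le1/2$. We divide the units into three groups.

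- The first $k$ units form the *body*. Their mean is $\bar\phi=k^{-1}\sum_{j\le k}\phi(\vartheta_j)\in\mathcal K$.
- The next $N+1$ units are *registers*. One coordinate of each, rescaled affinely, stores a pointer $\tau\in[1,k]$ or an entry of a code $\zeta\in[-2,2]^N$.
- The remaining units form the *tail*. Their contribution to $u_\theta$ is denoted by $v$.

Thus $\|u_\theta-R\bar\phi-v\|\le\kappa(N+1)$.

Let $\pi:[1,k]\to Z$ be the piecewise linear interpolant of $j\mapsto E\phi(\vartheta_j)$. Let $\Pi$ be the nearest-point projection of $H$ onto $R\mathcal K$, and set
$$\tilde U=R\mathcal D(P\zeta)+v,\qquad J=R^{-1}\Pi S_h\tilde U\in\mathcal K.$$
Put $\chi(r)=\min\{1,\max\{0,r\}\}$. The *mismatch*
$$e=\max\Big\{|\zeta-P\zeta|,\ \max_{j\le k}\chi(\tau-j-2)\,|\vartheta_j-s_j(P\zeta)|\Big\}$$
measures how far the units behind the pointer are from canonical form. For a small $\eta>0$, define the gates
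$$\gamma_+=\chi(2-e/\eta),\qquad\gamma_-=\chi(e/\eta-2),\qquad\gamma_0=\chi(4-e/\eta).$$
For large rates $\Lambda$ and $\omega$, the field $V$ is
$$\begin{aligned}
\dot\tau&=\Lambda\gamma_+(k-\tau)+\Lambda\gamma_-(1-\tau),\\
\dot\zeta&=\omega(P\zeta-\zeta)+\gamma_+\Big[\Lambda\frac{k-\tau}{\tau}\big(\pi(\tau)-\zeta\big)+\frac{EJ-\zeta}{h}\Big],\\
\dot\vartheta_j&=\omega\gamma_0\,\chi(\tau-j-1)\big(s_j(P\zeta)-\vartheta_j\big)\quad\text{in the body},\\
\dot a_j&=-a_j/h\quad\text{in the tail}.
\end{aligned}\tag{3.5}$$
All other coordinates stay constant. The field is Lipschitz on $\Theta$. Each term is a nonnegative multiple of an admissible value minus the current value, so $\Theta$ is forward invariant.

The registers initially hold arbitrary numbers. If they disagree with the body, the body freezes and the pointer retreats until they agree. The pointer then advances. It absorbs each unit into the code before that unit is overwritten, so only a few units are in transit at any time. After this sweep, the code follows the PDE and the body follows the code.

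### 3.3 Error analysis

#### 3.3.1 Error of the proposed control field

**Proposition 3.4.** *Let $\varepsilon_1=\kappa(D+N)+R\delta$. One can choose $\eta,\Lambda,\omega$ so that the following holds with an absolute constant $C$. For every $\theta_0\in\Theta$ there is a time $t_*\le h$ such that $\|u_{\theta_t}-u_{\theta_0}\|\le C\varepsilon_1$ for $t\le t_*$. For $t\ge t_*$, there is a $C^1$ curve $U_t\in H$ with*
$$\|u_{\theta_t}-U_t\|\le C\varepsilon_1,\qquad\|\tilde U_t-U_t\|\le3R\delta,\qquad h\dot U_t=\Pi S_h\tilde U_t-U_t.$$

*Proof.* We choose $\eta$ small, then $\Lambda$ large, and then $\omega$ large. We write $o(1)$ for quantities that these choices make arbitrarily small, uniformly in $\theta_0$ and $t$. Differential inequalities hold for almost every $t$.

*Step 1: the sweep is fast.* Write $\dot\zeta=\omega(P\zeta-\zeta)+B$. The term $B$ is bounded independently of $\omega$. It is a nonnegative combination of vectors from $\zeta$ to points of $Z$, so convexity gives
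$$\tfrac{d}{dt}|\zeta-P\zeta|\le-\omega|\zeta-P\zeta|.\tag{3.6}$$
The map $P$ is nonexpansive and is constant on the segment from $\zeta$ to $P\zeta$. Hence $P\zeta$ moves with speed at most $|B|$.

While $e\ge2\eta$, we have $\gamma_+=0$. Then $P\zeta$ is constant, and neither $\tau$ nor $e$ increases. While $e\ge3\eta$, the quantity $\tau-1$ decays at rate $\Lambda$. All the weights $\chi(\tau-j-2)$ vanish when $\tau\le3$. Together with (3.6), this gives $e\le3\eta$ after time $o(1)$.

When $e\le3\eta$, every unit with a positive weight in $e$ relaxes toward its target at the full rate $\omega$. The weights and targets move at speeds bounded independently of $\omega$. Therefore $\dot e\le-\omega e+K$, with $K$ independent of $\omega$. Take $\omega\ge2K/\eta$. Then $\{e\le2\eta\}$ and $\{e\le\eta\}$ are forward invariant, and the latter is reached in time $o(1)$. From then on, $k-\tau$ decays at rate $\Lambda$. Thus there is $t_*=o(1)$ with
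$$e\le\eta\quad\text{and}\quad k-\tau\le\eta\qquad\text{for }t\ge t_*.$$

*Step 2: the retreat changes little.* Let $t_0\le t_1$ be the first times at which $e\le4\eta$ and $e\le2\eta$, respectively. The body is frozen before $t_0$. During $[t_0,t_1]$, the targets are fixed and $\tau$ does not increase. Units with $j\ge\tau(t_0)-1$ do not move. Units with $j\le\tau(t_0)-3$ move by at most $4\eta$. At most two units remain, so $R\bar\phi$ changes by at most $4\kappa+o(1)$ up to time $t_1$.

*Step 3: the advance changes little.* Put
$$I=\tau\zeta+\int_\tau^k\pi(r)\,dr.$$
For $t\ge t_1$, we claim that
$$|kE\bar\phi-I|\le CD.\tag{3.7}$$
Let $i=\max\{0,\lfloor\tau\rfloor-3\}$. The first $i$ units are within $2\eta$ of their targets. By Lemma 3.3, their sketches sum to $\tau\zeta+O(D)+o(1)$. By the trapezoidal rule, the sketches of the other body units sum to $\int_\tau^k\pi+O(1)$. Since $D\ge\log2$, this proves (3.7).

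For $r\ge\tau$, the value $\pi(r)$ involves only units with $j>\tau-1$, and these are at rest. Also $\gamma_-=0$ for $t\ge t_1$. The terms containing $\dot\tau$ therefore cancel, leaving
$$\dot I=\tau\omega(P\zeta-\zeta)+\tau\gamma_+(EJ-\zeta)/h.$$
By (3.6), the first term has total integral at most $2k\eta$ in norm. The second has integral $o(1)$ over $[t_1,t_*]$. Now (3.7) and (3.4) show that $R\bar\phi$ changes by at most $C\kappa D+R\delta$ on this interval. Up to time $t_*$, the tail changes by $o(1)$ and the registers' contribution by at most $2\kappa(N+1)$. This proves the first assertion.

*Step 4: the slow motion.* For $t\ge t_*$ we have $\dot\zeta=(EJ-\zeta)/h$, up to a term whose norm has total integral $o(1)$. Let $q_t$ solve
$$h\dot q_t=J(\theta_t)-q_t,$$
starting from a point $q_{t_*}\in\mathcal K$ with $Eq_{t_*}=P\zeta(t_*)$. Then $q_t\in\mathcal K$ and $Eq_t=\zeta+o(1)$. Also $I=k\zeta+o(1)$. Lemma 3.3, (3.4) and (3.7) give
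$$\|\mathcal D(P\zeta)-q_t\|\le3\delta,\qquad\|\bar\phi-q_t\|\le CD/k+\delta.$$
Since $h\dot v=-v$, the curve $U_t=Rq_t+v$ has all the stated properties. ∎

**Theorem 3.5.** *Suppose Assumption 1 holds, and let $\delta,N,k,D,R,h$ be as in Section 3.2. There is a global control field with the following property. Suppose the orbit of $g$ on $[0,2T]$ is $M$-Lipschitz and stays within distance $\varepsilon_g$ of $R\mathcal K$. Then, for every $\theta_0\in\Theta$ and $t\le T$,*
$$\|u_{\theta_t}-S_tg\|\le C_0\|u_{\theta_0}-g\|+C\Big(\kappa(D+N)+M\sqrt h+\frac{\varepsilon_g+R\delta}{h}\Big),\tag{3.8}$$
*where $C$ depends only on $\lambda$ and $T$.*

*Proof.* We first use the field (3.5). For $t\le t_*$, the estimate follows directly from Proposition 3.4. For $t\ge t_*$, put $u^*(t)=S_tg$ and $\bar u(t)=h^{-1}\int_t^{t+h}u^*$. Define
$$r=U_t-\bar u(t),\qquad X=\Pi S_h\tilde U_t-u^*(t+h),\qquad Y=U_t-u^*(t).$$
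Then $h\dot r=X-Y$ and $\|r-Y\|\le Mh$. Since $\Pi$ is nonexpansive,
$$\|X\|\le e^{\lambda h}\|Y\|+\varepsilon_2,\qquad\varepsilon_2:=\varepsilon_g+6R\delta.$$
Using $2\langle X,r\rangle\le\|X\|^2+\|r\|^2$ and then Young's inequality, we obtain
$$h\tfrac{d}{dt}\|r\|^2\le\|X\|^2-\|Y\|^2+\|r-Y\|^2\le(4\lambda+1)h\|Y\|^2+\frac{5\varepsilon_2^2}{h}+M^2h^2.$$
As $\|Y\|^2\le2\|r\|^2+2M^2h^2$, Grönwall's inequality yields
$$\|r(t)\|\le C_0\|r(t_*)\|+C\big(M\sqrt h+\varepsilon_2/h\big).$$
Proposition 3.4 gives $\|r(t_*)\|\le\|u_{\theta_0}-g\|+C\varepsilon_1+2Mh$, and (3.8) follows.

It remains to replace $V$ by a network. By universal approximation [19], there is a tanh network $V_\xi$ whose components are within $\epsilon/2$ of those of $V(\theta)-\epsilon\theta$ on $\Theta$. It points strictly inward on every face, so $\Theta$ is invariant. Since $V$ is Lipschitz, the flow of $V_\xi$ converges to that of $V$ uniformly on $\Theta\times[0,T]$ as $\epsilon\to0$. For small $\epsilon$, the added error is at most $\kappa$. ∎

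#### 3.3.2 An error floor for all schemes

We show that every scheme sends some representation of $g$ to a network of effective width one. Write the networks of width one as
$$\hat u_c=\alpha\,y_{L+1},\qquad y_1=w\cdot\beta(x)+b_1,\qquad y_{l+1}=\rho_l\tanh y_l+b_{l+1},$$
where $b_{L+1}=0$ and $c=(w,b_1,\dots,b_L,\rho_1,\dots,\rho_L)$.

**Lemma 3.6.** *Let $L\ge1$ and $\kappa_0>0$. There is a parameter $c^0$ with*
$$w=e_1,\qquad(\rho_l,b_l)=(1,0)\ \text{for }l<L,\qquad|b_L|<1,\qquad0<\rho_L\le\kappa_0,$$
*at which the partial derivatives of $c\mapsto\hat u_c$ are linearly independent and their span does not contain $F[\hat u_{c^0}]$.*

We also use the homotopy invariance of the Brouwer degree [20] in the following form. Let $\mathcal X$ be a closed oriented $q$-manifold, and let $\mathcal O\subset\mathcal X\times[0,t_1]$ be open. If $G:\mathcal O\to\mathbb R^q$ is continuous with compact zero set, then the degree of $G(\cdot,t)$ over $0$ on the slice $\mathcal O_t$ does not depend on $t$.

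**Theorem 3.7.** *Let $L\ge1$ and $\kappa_0>0$, and put $g=\hat u_{c^0}$. There is $\varepsilon_*>0$ with the following property. For all widths $n_1,\dots,n_L$, all $\kappa\ge\kappa_0$ and every scheme for (3.3), there are $\theta_0\in\Theta$ and $t\le T$ with*
$$u_{\theta_0}=g\qquad\text{and}\qquad\|u_{\theta_t}-S_tg\|\ge\varepsilon_*.$$

*Proof.* *Step 1: choice of $\varepsilon_*$.* By Lemma 3.6, there is a closed ball $\mathcal B$ centered at $c^0$ on which all $\rho_l$ are positive and $\|\hat u_c-g\|\ge C^{-1}|c-c^0|$. Let $\gamma=\min_{c\in\partial\mathcal B}\|\hat u_c-g\|>0$.

Suppose that $S_tg=\hat u_{c(t)}$ with $c(t)\in\mathcal B$ for all small $t$. Then $c(t)\to c^0$. Take test functions $\varphi_i$ dual to the partial derivatives at $c^0$. We have
$$(c(t)-c^0)_i+O(|c(t)-c^0|^2)=\langle S_tg-g,\varphi_i\rangle=t\langle F[g],\varphi_i\rangle+o(t).$$
So $c$ has a right derivative at $0$, and $F[g]=\nabla_c\hat u_{c^0}\cdot\dot c(0)$. This contradicts Lemma 3.6.

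Hence there is $t_1\in(0,T]$ such that $\|S_tg-g\|\le\gamma/2$ for $t\le t_1$ and
$$\varepsilon_*:=\min\Big\{\frac\gamma2,\ \min_{c\in\mathcal B}\|\hat u_c-S_{t_1}g\|\Big\}>0.$$
This number does not depend on the widths or on $\kappa$.

*Step 2: a product of spheres that represents $g$.* Let $\Sigma_n=\{v\in\mathbb R^n:|v|_\infty=1\}$, a sphere of dimension $n-1$. For $v\in\Sigma_n$, define
$$\sigma(v)_j=\max\{-1,\min\{1,2v_j\}\},\qquad\mu(v)=\frac{2v-\sigma(v)}{|2v-\sigma(v)|_1}.$$
Both maps are continuous, and $\sigma_j=\operatorname{sign}\mu_j$ whenever $\mu_j\ne0$. Since tanh is odd,
$$\mu(v)\cdot\tanh(\sigma(v)y)=\tanh y\qquad(y\in\mathbb R).\tag{3.9}$$

Absorb $\kappa$ into $W_{L+1}$, so that the initial output weights range over $[-\kappa,\kappa]$. For $v=(v^1,\dots,v^L)\in\mathcal X:=\prod_l\Sigma_{n_l}$, use the entries of $c^0$ to define $\theta_0(v)\in\Theta$ by
$$W_1=\sigma(v^1)e_1^\top,\qquad b_l=b_l^0\,\sigma(v^l),\qquad W_{l+1}=\rho^0_l\,\sigma(v^{l+1})\mu(v^l)^\top,$$
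where $\sigma(v^{L+1}):=1$. By (3.9), the preactivation of layer $l$ is $\sigma(v^l)y_l$. Hence $u_{\theta_0(v)}=g$ for every $v$.

*Step 3: the degree at time zero.* Let $c(\theta)$ be the parameters of the subnetwork formed by the first neuron of each layer. Let $G(\theta)$ list the entries $2,\dots,n_l$ of the first row of $W_{l+1}$, for $l=1,\dots,L$. Then $G$ has $\dim\mathcal X$ components, and
$$G(\theta)=0\quad\Longrightarrow\quad u_\theta=\hat u_{c(\theta)}.\tag{3.10}$$
Let $\theta_t(v)$ be the trajectory of $\theta_0(v)$ under the scheme, and put
$$\mathcal O=\{(v,t)\in\mathcal X\times[0,t_1]:c(\theta_t(v))\in\operatorname{int}\mathcal B\}.$$
At a zero of $G\circ\theta_0$ in $\mathcal O_0$, the first row of each $W_{l+1}$ is a positive multiple of $e_1$. Descending induction on $l$ gives $\mu(v^l)=e_1$. Conversely, these equalities give $G=0$ and $c=c^0$. The zero set in $\mathcal O_0$ is therefore
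$$\mathcal C=\{v:\ v^l_1=1\text{ and }|v^l_j|\le\tfrac12\text{ for all }l\text{ and all }j\ge2\}.$$
On the open face $\{v_1^l=1,\ |v_j^l|<1\}$, use the coordinates $v'=(v_j^l)_{j\ge2}$. There $G\cdot v'>0$ outside $\mathcal C$. So the linear homotopy from $G$ to $v'$ has no zeros outside $\mathcal C$. By excision, the degree on $\mathcal O_0$ is $\pm1$.

*Step 4: conclusion.* Suppose $\|u_{\theta_t(v)}-S_tg\|<\varepsilon_*$ for all $v$ and all $t\le t_1$. Then $\|u_{\theta_t(v)}-g\|<\gamma$. By (3.10), no zero of $G(\theta_t(v))$ has $c(\theta_t(v))\in\partial\mathcal B$. The zero set in $\mathcal O$ is thus compact, and the degree at time $t_1$ is still $\pm1$. Hence $u_{\theta_{t_1}(v)}=\hat u_c$ for some $v$ and some $c\in\mathcal B$. This contradicts the definition of $\varepsilon_*$. ∎

*Proof of Theorem 3.1.* Part (ii) is Theorem 3.7 along a subsequence with $\kappa_n\ge\kappa_0$.

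For (i), the closed span of the units contains their derivatives with respect to the input weights at zero. It therefore contains $\alpha$ times every polynomial in $\beta$. So the increasing union $\bigcup_RR\mathcal K$ is dense in $L^2(\Omega)$.

Fix $\varepsilon\in(0,1)$ and a finite $\varepsilon$-net of $\mathcal G$ in $C_c^\infty(\Omega)$. Its orbits on $[0,2T]$ are compact and $M$-Lipschitz for some $M$. Choose an admissible $h$ with $M\sqrt h\le\varepsilon$. Choose $R_0\ge1$ so that these orbits lie within $\varepsilon h$ of $R_0\mathcal K$. Take a sketch with $\delta=\varepsilon h/R_0$, and let $k=\lceil R_0/\kappa_n\rceil$.

For large $n$ we have $n\ge k+N+1$ and $R_0\le R\le2R_0$. Moreover $\kappa_n(D+N)\le\kappa_n(N^2\log k+N)\to0$. By (3.8) and (3.2), the field is $C\varepsilon$-accurate on $\mathcal G$ for all large $n$. ∎

**Remark 3.8.** Let $L=1$ and $n\kappa\ge1$. Where all neurons coincide, the tangent space is that of one neuron. By Lemma 3.6, the uniform residual bound assumed in [1] therefore fails on $\Theta$ for small tolerances, even when Theorem 3.5 provides an accurate field.

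An accurate field must also break permutation symmetry. A locally Lipschitz field that commutes with permutations of the neurons keeps equal neurons equal, so it inherits the floor of width one. This applies to Tikhonov-regularized least squares.

## 4 Results on Model Equations

### 4.1 Transport equation

Consider $\partial_tu=b\cdot\nabla u$ with constant $b$ and periodic boundary conditions. Translation rotates each cosine–sine pair of first-layer weights, which gives an exact scheme at every width, depth and scale. Thus diffusion cannot be dropped from Theorem 3.7. Transport is also the only example in [1] that is trained on the full box.

### 4.2 Heat equation

Consider $\partial_tu=\Delta u$ with periodic boundary conditions and $L=1$. Let $\mathcal G$ be the closed convex hull of the functions $\pm\tanh(w\cdot\beta+s)$, where $|s|\le1$ and each pair $(w_{2i-1},w_{2i})$ lies in the unit disc.

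**Corollary 4.1.** *There are $c,C>0$, depending only on $d$ and $T$, such that the following holds for all sufficiently small $\kappa$ and all $n\ge2/\kappa$. No scheme is $c\kappa$-accurate on $\mathcal G$. Some global control field is $C\kappa\log^{2d+1}(1/\kappa)$-accurate on $\mathcal G$.*

*Proof.* Theorem 3.7 with $\kappa_0=1$ gives $g\in\mathcal G$ and $\varepsilon_*>0$. Regard a given scheme as a scheme at scale 1. By linearity, its worst error at scale $\kappa$ for the datum $\kappa g\in\mathcal G$ is at least $\kappa\varepsilon_*$.

The set $\mathcal G$ is closed, convex and translation invariant. Hence $S_t\mathcal G\subset\mathcal G\subset\mathcal K$. The generating functions have uniformly bounded Laplacians, so all orbits in $\mathcal G$ are uniformly Lipschitz. Apply (3.8) and Lemma 3.2 with $k=\lceil1/\kappa\rceil$, $h=\kappa^2$, $\delta=\kappa^3$ and $\varepsilon_g=0$. ∎

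The same networks approximate every element of $\mathcal G$ to within $C\exp(-c\kappa^{-1/d})$. To see this, take a sketch with $N+1\le1/\kappa$, match it by a convex combination of $N+1$ units, and split each coefficient into pieces of size at most $\kappa$. The first-order rate in Corollary 4.1 is therefore a cost of global control alone.

### 4.3 Allen–Cahn equation in high dimension

We begin with a general width bound.

**Corollary 4.2.** *Under Assumption 1, let $\varepsilon>0$ be small in terms of $\lambda$ and $T$. Suppose the orbits of $\mathcal G$ on $[0,2T]$ are $M$-Lipschitz and lie within $R_0\varepsilon^3$ of $R_0\mathcal K$. Then, at a suitable scale, there is a $C\varepsilon$-accurate global control field with*
$$n=O(p\,\varepsilon^{-9})$$
*up to factors logarithmic in $p$, $\ell$ and $1/\varepsilon$. The constant $C$ depends only on $\lambda,T,M,R_0$.*

*Proof.* Take $h=\varepsilon^2$, $\delta=\varepsilon^3$ and the first sketch of Lemma 3.2. Let $k\ge3$ be least with $k/\log k\ge N\varepsilon^{-3}$. Put $\kappa=R_0/k$ and $n=k+N+1$. Then $\kappa(D+N)\le2R_0\varepsilon$, and (3.8) applies. ∎

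Now consider the periodic equation $\partial_tu=\nu\Delta u+u-u^3$ with initial values in the ball
$$\|g\|_*:=\sum_{j\in\mathbb Z^d}(1+|j|)^2|\hat g_j|\le r.$$
This norm is submultiplicative, and the heat flow does not increase it. Picard iteration gives $T=T(r)>0$ such that $\|u(t)\|_*\le2r$ on $[0,2T]$. We may therefore truncate the nonlinearity outside $[-2r,2r]$, and $\lambda$ and $M$ do not depend on $d$.

Use the units $a\cos(2\pi(Bw\cdot x+s))$ with $B=\varepsilon^{-3/2}$. Fourier truncation puts the orbits within $2r\varepsilon^3$ of $2r\mathcal K$. Here $p=d+2$ and $\ell=O(Bd)$. Up to logarithms, $O(d\varepsilon^{-9})$ neurons therefore suffice for the whole ball, from every initial parameter.

## 5 Variations and Generalizations

**General architectures.** A different invariant gives a floor that uses only the first layer. Fix a smooth $\Gamma:\mathbb R\to\mathbb R$ with $\Gamma'>0$. In the Dirichlet case, call a model *$\Gamma$-admissible* if it has the following two properties.

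- It has the form $u_\theta(x)=\alpha(x)\Phi_\theta(W_\theta x)$, where each $\Phi_\theta$ is continuous and $W_\theta\in\mathbb R^{n\times d}$ depends continuously on $\theta$.
- There is a continuous map $(a,W)\mapsto\theta\in\Theta$ on $[-1,1]^n\times[-1,1]^{n\times d}$ with $W_\theta=W$ and $u_\theta=\alpha\,\Gamma(a\cdot\tanh(Wx))$.

The tanh residual network of [1] is admissible with $\Gamma(s)=s$ at every width and depth, as one sees by setting its biases and residual weights to zero. The next theorem thus covers the equation and architecture of the ten-dimensional heat experiment in [1], posed on the full box.

**Theorem 5.1.** *Let $d\ge3$ and $F[u]=\nu\Delta u+f(u)$ with $\nu>0$ and Dirichlet boundary conditions. Put $g_k=\alpha\,\Gamma(\sum_{i\le k}\tanh x_i)$ for $k=1,2$. There is $\varepsilon_*>0$ such that, for every $\Gamma$-admissible model and every scheme, some $k$, $\theta_0\in\Theta$ and $t\le T$ satisfy*
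$$u_{\theta_0}=g_k\qquad\text{and}\qquad\|u_{\theta_t}-S_tg_k\|\ge\varepsilon_*.$$

*Proof.* Let $\mathcal N_k$ be the set of $u\in L^2(\Omega)$ with $\xi\cdot\nabla(u/\alpha)=0$ in distributions for some unit vector $\xi\in\operatorname{span}(e_1,\dots,e_k)$. This set is closed, by compactness of the unit sphere. It contains $u_\theta$ whenever the first $k$ columns of $W_\theta$ are dependent.

Put $z^t=S_tg_k/\alpha$. The functions $\partial_1z^0,\dots,\partial_kz^0$ are independent, so $S_tg_k\notin\mathcal N_k$ for small $t$. Suppose that $S_tg_k\in\mathcal N_{k+1}$ for all small $t>0$. Then
$$\partial_{k+1}z^t=\sum_{i\le k}c_i(t)\,\partial_iz^t.$$
Divide by $t$, use $\partial_{k+1}z^0=0$, and test against functions dual to the $\partial_iz^0$. This shows that $c_i(t)/t$ converges to some $c_i'$ and that
$$\partial_{k+1}\big(F[g_k]/\alpha\big)=\sum_{i\le k}c_i'\,\partial_iz^0.$$
The right side is bounded. Hence $F[g_k]/\alpha$ is bounded on each line in direction $e_{k+1}$, and $F[g_k]$ vanishes on the face $x_{k+1}=0$. On that face, however,
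$$F[g_k]=f(0)-8\nu z^0\prod_{i\ne k+1}4x_i(1-x_i),$$
which is not constant.

So there is $t_k\in(0,T]$ such that $S_tg_k\notin\mathcal N_k$ for $t\le t_k$ and $S_{t_k}g_k\notin\mathcal N_{k+1}$. Let $\varepsilon_*>0$ be the least of the corresponding distances, over $k=1,2$ and $t\le t_k$.

Given a model, choose $k\in\{1,2\}$ so that $n'=n-k+1$ is odd. For $v\in\Sigma_{n'}$, give the first $n'$ neurons the input weights $\sigma(v)e_1^\top$ and the coefficients $\mu(v)$. If $k=2$, give the last neuron the input weight $e_2$ and the coefficient 1. By (3.9), all these parameters represent $g_k$.

Suppose their errors stay below $\varepsilon_*$. Then the first $k$ columns of $W_{\theta_t(v)}$ remain independent for $t\le t_k$. Their orthogonal complements form a vector bundle over $\Sigma_{n'}\times[0,t_k]$, and its restrictions to the two ends are isomorphic.

At time $t_k$, the first $k+1$ columns are independent. Projecting column $k+1$ therefore gives a nowhere-zero section. At time $0$, the fiber is $\sigma(v)^\perp\subset\mathbb R^{n'}$. Since $\sigma(v)\cdot v>0$, orthogonal projection maps this fiber isomorphically onto $v^\perp$. We obtain a nowhere-zero tangent field on a sphere of even dimension $n'-1$. This contradicts the hairy ball theorem; for $n'=1$, the fibers are zero. ∎

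**Scaling only the output layer.** For $L\ge2$ and $\kappa n_L\ge1$, the network (3.3) is admissible with $\Gamma$ the $(L-1)$-fold iterate of tanh. To see this, make the neurons of the last hidden layer equal, with output weights $1/(\kappa n_L)$. By Theorem 5.1, a small output scale alone does not remove the floor for deep fully connected networks.

## 6 Conclusion and Future Work

For shallow tanh networks and semilinear parabolic equations, global neural control converges exactly when the contribution of one neuron tends to zero. At a fixed scale, a degree argument forces every continuous scheme to collapse from some initial parameter. At a small scale, a field can rewrite the network a few neurons at a time and then follow the PDE.

Three questions remain open. The first is whether scaling all layers gives a positive theorem for deep fully connected networks. The second is how large the set of failing parameters must be for a field with a given Lipschitz constant. The third is whether a field like (3.5), which is stiff and uses the short-time solution map, can be learned efficiently.

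## Appendix A. Proofs of the Lemmas

*Proof of Lemma 3.2.* By compactness, there is a finite-rank orthogonal projection that moves each point of $\mathcal K-\mathcal K=2\mathcal K$ by at most $\delta/2$. Let $\mathcal S$ be the image of $2\mathcal K$. For a standard Gaussian matrix $\mathsf G$ with $N$ rows and a standard Gaussian vector $\mathsf g$, the matrix deviation inequality [21, Theorem 9.1.1] states that
$$\mathbb E\sup_{v\in\mathcal S}\big||\mathsf Gv|-\sqrt N\|v\|\big|\le C\,\mathbb E\sup_{v\in\mathcal S}|\langle\mathsf g,v\rangle|.$$
The right side is unchanged by taking convex hulls. The set $\phi(Q)$ is covered by $(1+\ell/r)^p$ balls of radius $r$. Dudley's entropy integral [21, Section 8.1] therefore bounds the right side by $C\sqrt{p\log(2+\ell)}$. For $N$ of the stated order, some realization of $\mathsf G/\sqrt N$, composed with the projection, is a $\delta$-sketch.

For tanh units, all preactivations lie in $[-2d-1,2d+1]$. By analyticity, tanh is within $\delta/2$ of a polynomial of degree at most $C_d\log(2/\delta)$ on this interval. The functions $\alpha\,q(\beta)$, with $q$ a polynomial of that degree, form a space of dimension at most $C_d\log^d(2/\delta)$. Orthogonal projection onto it is a $\delta$-sketch. ∎

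*Proof of Lemma 3.3.* Triangulate a cube containing $Z$ by simplices of diameter at most $\min\{\delta,1/k\}$. Let $\lambda_y(\zeta)$ be the barycentric coordinate of the vertex $y$. Choose $g_y\in\mathcal K$ with $Eg_y=Py$. Then $\mathcal D(\zeta)=\sum_y\lambda_y(\zeta)g_y$ satisfies the first bound.

The set $Z$ is the convex hull of $E\phi(Q)$. For each vertex, choose a probability measure $m_y$ on $Q$ with at most $q$ atoms such that
$$\Big|\int E\phi\,dm_y-Py\Big|\le\delta_q.$$
Carathéodory's theorem allows $\delta_q=0$ when $q=N+1$. Averaging $q$ independent samples from an exact representation allows $\delta_q=2/\sqrt q$ for every $q$.

The measure $m_\zeta=\sum_y\lambda_y(\zeta)m_y$ has at most $(N+1)q$ atoms. Its mean sketch is within $\delta_q+1/k$ of $\zeta$. Fix an ordering of all atoms of all the $m_y$. Let $X_\zeta:[0,1)\to Q$ take these values in order, on consecutive intervals whose lengths are their masses under $m_\zeta$. The endpoints of these intervals are Lipschitz in $\zeta$.

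Let $K=2^{\lceil\log_2k\rceil}$. Let $\xi_1,\xi_2,\ldots=0,\frac12,\frac14,\frac34,\dots$ be the binary van der Corput sequence, and define
$$s_j(\zeta)=K\int_{\xi_j}^{\xi_j+1/K}X_\zeta(r)\,dr\in Q.$$
These maps are Lipschitz. The integration intervals are disjoint, so $s_j(\zeta)=X_\zeta(\xi_j)$ for all but $(N+1)q$ indices.

The binary expansion of $i$ splits $\{\xi_1,\dots,\xi_i\}$ into at most $1+\log_2k$ shifted equispaced grids. An interval of length $r$ therefore contains $ir+O(\log k)$ of these points. Summing over the steps of $X_\zeta$ gives
$$\Big|\sum_{j\le i}E\phi(s_j(\zeta))-i\zeta\Big|\le C(Nq\log k+k\delta_q).$$
The choice $q=N+1$ gives the first term in $D$. If $k\ge N\log k$, the choice $q=\lceil(k/(N\log k))^{2/3}\rceil$ gives the second. Otherwise the second follows from the trivial bound $4k$. ∎

*Proof of Lemma 3.6.* *Independence.* Let $w=e_1$ and all $\rho_l\ne0$. A dot denotes differentiation in a fixed parameter direction, with $\dot b_{L+1}=0$. We have
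$$\dot y_{l+1}=\dot b_{l+1}+\dot\rho_l\tanh y_l+\rho_l\operatorname{sech}^2(y_l)\,\dot y_l.$$
If $\dot y_{l+1}\equiv0$, then
$$-\rho_l\dot y_l=\Xi(y_l),\qquad\Xi(y):=\dot b_{l+1}\cosh^2y+\dot\rho_l\sinh y\cosh y.$$
The entire function $\Xi$ is not a polynomial unless $\dot b_{l+1}=\dot\rho_l=0$. Suppose it is not a polynomial. Fix $x_2,\dots,x_d$ and continue the identity analytically in $x_1$. All the functions involved are holomorphic on a connected open set with countable complement.

If $l=1$, then $y_1$ maps $\mathbb C$ onto $\mathbb C$, and $|\dot y_1|\le C(1+|y_1|)$ for both choices of $\beta$. So $\Xi$ has linear growth, which contradicts Liouville's theorem.

If $l\ge2$, note that tanh takes every nonreal value, and does so at a nonreal point. Solving backward through the layers gives a point at which $y_1,\dots,y_{l-1}$ are holomorphic and $y_{l-1}=i\pi/2$. There $y_l$ has a pole, so $\Xi(y_l)$ has an essential singularity. But $\dot y_l$ is meromorphic there, a contradiction.

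Thus $\dot y_{l+1}\equiv0$ implies $\dot b_{l+1}=\dot\rho_l=0$ and $\dot y_l\equiv0$. Descending induction ends with $\dot w\cdot\beta+\dot b_1\equiv0$, so the direction is zero.

*Nontangency.* Fix the parameters as in the statement, except for $a=\rho_L$ and $s=b_L$. Write $y_L=y(x)+s$ and $\varphi_s=\alpha\tanh(y+s)$, so that $\hat u_c=a\varphi_s$. The span $\mathcal T_s$ of the partial derivatives does not depend on $a\ne0$. It has a basis $\psi_1(\cdot\,;s),\dots,\psi_r(\cdot\,;s)$ consisting of $\varphi_s$ and functions $p_i(x)\tanh'(y+s)$, with $p_i$ independent of $s$.

Suppose that $F[a\varphi_s]\in\mathcal T_s$ for all $a\in(0,\kappa_0]$ and $|s|<1$. Letting $a\to0$ gives first $f(0)\in\mathcal T_s$ and then
$$\psi_0(\cdot\,;s):=\lim_{a\to0}\frac{F[a\varphi_s]-f(0)}{a}\in\mathcal T_s.$$
For some functions $q_0,q_1$ of $x$ alone,
$$\psi_0=\alpha\,(\nabla y^\top A\nabla y)\tanh''(y+s)+q_1\tanh'(y+s)+q_0\tanh(y+s).$$

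Choose $x^1,\dots,x^r\in\Omega$ such that $\Delta(s)=\det[\psi_i(x^j;s)]_{i,j=1}^r$ is nonzero at $s=0$. This meromorphic function has countably many zeros. Since $y$ is nonconstant, we can choose $x^0\in\Omega$ such that $\nabla y(x^0)\ne0$, $y(x^0)\ne y(x^j)$ for $j\ge1$, and $\Delta(s_0)\ne0$ at $s_0=i\pi/2-y(x^0)$.

The determinant $\det[\psi_i(x^j;s)]_{i,j=0}^r$ vanishes for real $|s|<1$, and hence identically. At $s_0$, however, the entry $\psi_0(x^0;s)$ has a pole of order three, with cofactor $\Delta(s_0)\ne0$. The other entries at $x^0$ have poles of order at most two, and all remaining entries are regular. So the determinant has a pole of order three, a contradiction. ∎
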